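# A Short Proof That Distributed Interference Pricing Approaches the KKT Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the distributed pricing algorithm of Shi, Berry and Honig, in which one randomly drawn user at a time responds to current interference prices. For utilities whose coefficient of relative risk aversion lies in $[0,2]$, we give a short proof that the total utility never decreases and that, with probability one, every limit point of the powers satisfies the Karush-Kuhn-Tucker (KKT) conditions. The proof consists of one derivative and one telescoping sum. It allows ties and utilities that are singular at zero, and it covers multi-channel and multiple-input-single-output (MISO) links. Read literally, the original theorem also asserts that the powers have a single limit. A five-user example shows that this is false. We prove it for single-antenna, single-channel networks whose utilities are also analytic with negative second derivative on $[0,\infty)$, as rate utilities are.**

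## I. Introduction

A transmitter that shares spectrum with others can account for the harm it causes if each receiver announces an *interference price*, its marginal loss of utility from interference. Huang, Berry and Honig [2] analyzed power control with such prices by means of supermodular games. Shi, Berry and Honig [1] enlarged the class of utilities to include the Shannon rate, provided that one random user moves at a time and all prices are refreshed after each move.

The main theorem of [1], its Proposition 1, asserts convergence of the powers to a limit point satisfying the KKT conditions. Monotonicity of the total utility is proved there. Two further steps are stated without proof: that every limit point is a KKT point, and that convergence of the utility forces convergence of the powers.

Here we give a short, complete proof of monotonicity and of the first step, for the entire utility class of [1]. The second step is false, even when all best responses are unique. Thus the theorem holds in full generality as convergence to the *set* of KKT points, and cannot hold in that generality as convergence to *one* point. We recover the one-point statement for a class that includes rate utilities.

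The closest complete arguments we know come from block coordinate optimization. Razaviyayn, Hong and Luo [3, Thm. 2] treat cyclic updates, using uniqueness of best responses to carry a limit point from one block to the next. They avoid uniqueness by always updating the block that offers the largest improvement [3, Thm. 3]. We borrow this largest improvement as our measure of progress. For random updates, a bound on expected progress is standard. It is combined with the supermartingale convergence theorem in [4], [5], and used for a complexity bound in [6]. The recent analysis in [7] uses a conditional Borel-Cantelli lemma, quadratic decrease and Lipschitz gradients.

Our proof shares its ingredients with these works and is simpler in what it omits. It needs no martingale theorem, uniqueness, Lipschitz constant or estimate of the distance between iterates, and it invokes no result from [1]–[7].

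Section II contains the proof, and Section III carries it over to multi-channel and MISO links. Section IV addresses convergence to a single point, and Section V concludes.

## II. Single Antenna Networks

### A. System Model

There are $K$ users, and user $i$ transmits with power $p_i\in[0,P_i]$. The gain from transmitter $i$ to receiver $j$ is $h_{ij}\ge0$, with $h_{ii}>0$, and the noise power is $n_0>0$. The signal power, interference power and signal-to-interference-plus-noise ratio (SINR) at receiver $j$ are

$$S_j=p_jh_{jj},\qquad I_j=\sum_{i\ne j}p_ih_{ij},\qquad \gamma_j=\frac{S_j}{n_0+I_j}.$$

Each utility $u_j$ is twice differentiable for $\gamma>0$, with $u_j'>0$. The hypothesis of [1] is that, at all positive feasible SINRs,

$$K_j(\gamma):=-\frac{\gamma u_j''(\gamma)}{u_j'(\gamma)}\in[0,2].\tag{1}$$

We define $u_j(0)$ as a limit, possibly $-\infty$, so that $\gamma$, $\log(1+\gamma)$, $\sqrt\gamma$, $\log\gamma$ and $-1/\gamma$ are all admitted.

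The aim is to maximize $U(\mathbf p)=\sum_j u_j(\gamma_j(\mathbf p))$, whose finite maximum we call $U^*$. The KKT conditions say that $\partial U/\partial p_i\le0$ if $p_i<P_i$, and $\partial U/\partial p_i\ge0$ if $p_i>0$.

### B. Distributed Interference Pricing

The price announced by receiver $j$ is

$$\pi_j=-\frac{\partial u_j}{\partial I_j}=\frac{\gamma_ju_j'(\gamma_j)}{n_0+I_j}=\frac{\gamma_j^2u_j'(\gamma_j)}{S_j}.\tag{2}$$

If $S_j=0$ and $u_j(0)$ is finite, then $\pi_j=0$. This is also the limit of (2), since concavity gives $0\le\gamma u_j'(\gamma)\le u_j(\gamma)-u_j(0)$. So the prices are defined exactly where $U$ is finite, and are continuous there.

If user $i$ changes its power from $p_i$ to $q$, its gain in utility, net of the change in its payments, is

$$D_i(q,\mathbf p)=u_i(\gamma_i(q,\mathbf p_{-i}))-u_i(\gamma_i(\mathbf p))-\sum_{j\ne i}\pi_j(\mathbf p)\,\Delta I_j,\tag{3}$$

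where $\mathbf p_{-i}$ lists the other powers and $\Delta I_j=(q-p_i)h_{ij}$. The *distributed pricing* (DP) algorithm of [1] is as follows.

1. Start from a feasible profile $\mathbf p^0$ at which the prices are defined.
2. At time $t$, all receivers announce their prices at $\mathbf p^t$.
3. A random user $i$ moves to a maximizer of $D_i(\cdot,\mathbf p^t)$ on $[0,P_i]$, with ties broken in any way. This gives $\mathbf p^{t+1}$. Return to step 2.

By "random" we mean that, given the past, each user is drawn with probability at least some fixed $\alpha>0$. Independent uniform draws have $\alpha=1/K$.

**Proposition 1:** Under (1), $U(\mathbf p^t)$ is non-decreasing and converges. With probability one, every limit point of $(\mathbf p^t)$ satisfies the KKT conditions.

By compactness, it follows that limit points exist and that the distance from $\mathbf p^t$ to the KKT set tends to zero almost surely. We begin with the tangent bound of [1], which can be read off from the last form of (2).

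**Lemma 1:** Under (1), $U(q,\mathbf p_{-i})-U(\mathbf p)\ge D_i(q,\mathbf p)$ whenever $U(\mathbf p)$ is finite.

*Proof:* Since $(\gamma^2u_j')'=\gamma u_j'\,(2-K_j)\ge0$, the price $\pi_j$ is non-increasing in $I_j$ for fixed $S_j$. Hence the utility of each user $j\ne i$ changes by $-\int\pi_j\,dI_j\ge-\pi_j(\mathbf p)\Delta I_j$, whatever the sign of $\Delta I_j$. Sum over $j\ne i$ and add the change in $u_i$. ∎

*Proof of Proposition 1:* Since $D_i(p_i,\mathbf p)=0$, Lemma 1 shows that no update lowers $U$. Being bounded above, $U(\mathbf p^t)$ converges. Let

$$G(\mathbf p)=\max_{i,q}D_i(q,\mathbf p)\ge0 .$$

With conditional probability at least $\alpha$, the user drawn at time $t$ attains this maximum, and then $U$ rises by at least $G(\mathbf p^t)$. Taking expectations and summing over $t$ gives

$$\alpha\,\mathbb E\sum_{t\ge0}G(\mathbf p^t)\le U^*-U(\mathbf p^0)<\infty.\tag{4}$$

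So with probability one the sum is finite and $G(\mathbf p^t)\to0$.

On such a path, let $\bar{\mathbf p}$ be any limit point. The prices are continuous there because $U(\bar{\mathbf p})\ge U(\mathbf p^0)$. Passing to the limit in $D_i(q,\mathbf p^t)\le G(\mathbf p^t)$ gives $D_i(q,\bar{\mathbf p})\le0$ for all $i$ and $q$. Thus $\bar p_i$ maximizes $D_i(\cdot,\bar{\mathbf p})$ on $[0,P_i]$. In particular $\bar p_i>0$ if $u_i'(0+)=\infty$, so $U$ is differentiable at $\bar{\mathbf p}$. By the definition of the prices, the slope of $D_i(\cdot,\bar{\mathbf p})$ at $\bar p_i$ is $\partial U(\bar{\mathbf p})/\partial p_i$. The first-order conditions for these $K$ maxima are therefore the KKT conditions. ∎

## III. Multi-channel and MISO Networks

Two further models are considered in [1].

In the *multi-channel* model, user $i$ chooses powers $p_i^m\ge0$ with $\sum_mp_i^m\le P_i$ and has utility $\sum_mu_i^m(\gamma_i^m)$. Each channel $m$ is as in Section II and has its own prices, and $D_i$ is the sum of (3) over the channels.

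In the *MISO* model, user $i$ chooses a beam $\mathbf v_i\in\mathbb C^N$ with $|\mathbf v_i|^2\le P_i$. Here $S_j=|\mathbf v_j^\dagger\mathbf h_{jj}|^2$, with $\mathbf h_{jj}\ne0$, and $I_j=\sum_{i\ne j}|\mathbf v_i^\dagger\mathbf h_{ij}|^2$. Formulas (2) and (3) apply, with $\Delta I_j$ the change in interference caused by the new beam.

**Proposition 2:** If every utility satisfies (1), then Proposition 1 holds in both models.

*Proof:* A user's move leaves the signal powers of the others unchanged, so Lemma 1 and (4) hold as before. At every limit point, almost surely, each user's choice therefore maximizes its $D_i$.

At such a maximum, a utility with $u'(0+)=\infty$ has positive signal power. Otherwise, in the multi-channel model, moving a fraction $\epsilon$ of the way toward full power on that channel would gain more than any fixed multiple of $\epsilon$ as $\epsilon\to0$, and lose only $O(\epsilon)$. In the MISO model, a beam with $S_i=0$ is no better than the zero beam, which for the same reason is worse than $\sqrt\epsilon\,\mathbf h_{ii}$.

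Hence $U$ is differentiable at the limit point and has the same gradient as $D_i$ in user $i$'s variables. Each user's constraints are convex and strictly feasible, so its maximum satisfies the KKT conditions. Together these are the KKT conditions for $U$. ∎

## IV. Convergence to a Single Point

We return to the model of Section II. The two results below are not needed for Propositions 1 and 2. The first shows that their conclusion cannot be strengthened to convergence of the whole sequence.

**Proposition 3:** There is a five-user network and an initial profile for which, with probability one, $\mathbf p^t$ does not converge. The utilities are $C^2$ on $[0,\infty)$, with $u_j'>0$, $u_j''<0$ and $0\le K_j<2$. In particular, every best response is unique.

The example is given in Appendix A. It is also a multi-channel network with one channel and a MISO network with one antenna. Smooth objectives with non-convergent iterates are known for gradient methods [8] and for block coordinate descent [9]. The additional work here is to produce that behavior with a sum of admissible SINR utilities.

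**Proposition 4:** Suppose that (1) holds and that each $u_j$ is real-analytic with $u_j''<0$ on $[0,\infty)$, including at zero. Then, with probability one, $\mathbf p^t$ converges to a single KKT point.

This covers the weighted rates $c_j\log(1+\gamma_j)$, $c_j>0$, with arbitrary gains. The proof in Appendix B repeats (4) with a rescaled utility. It follows the Łojasiewicz method of [8], which has been developed for randomized block algorithms in [7], [10].

## V. Conclusions

Two facts drive distributed pricing toward the KKT set. The network gains at least what the updating user gains net of payments, and the user with the most to gain is drawn with probability bounded away from zero. Convergence to a single profile can fail under (1), but holds for rate utilities on a single-antenna channel. We have not determined whether it holds for rate utilities in the multi-channel and MISO models.

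## Appendix A

*Proof of Proposition 3:* We arrange that one power $x$ tends to zero, but can pass successive thresholds only when another power $y$ is alternately low and high.

*The network.* Let $n_0=1$ and $h_{jj}=1$, write $x=p_1$ and $y=p_2$, and choose the cross gains so that

$$I_1=y,\quad I_2=0,\quad I_3=x+y,\quad I_4=2x+y,\quad I_5=x.$$

For a small $\delta>0$ and a large integer $m$, let

$$P_1=e^{-(m+1/2)\pi},\qquad P_2=e^{2\delta}-1,\qquad P_3=P_4=P_5=1.$$

Start with any $x>0$, any $y$, and $p_3=p_4=p_5=1$. Users 3–5 cause no interference, so they stay at full power.

Define $f$ and $r$ by $f(0)=r(0)=0$ and

$$f'(z)=z^2\big(\cos(\log z)-4\sin(\log z)\big),\qquad r'(z)=z^2\big(\delta/2-\sin^2(\log z)\big).$$

Both are $C^2$ on $[0,\infty)$. Their first two derivatives are $O(z)$ near zero, uniformly for $\delta\le1$. For small $z\ge0$ put

$$\begin{aligned}
u_1(z)&=8\log(1+z)+8\log(1+2z)+f(e^\delta z),\\
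u_2(z)&=16\log(1+z)-z^2,\\
g_3(z)&=-8\log(1+z)-4z+2z^2,\\
g_4(z)&=-8\log(1+z)+4z-z^2,\\
g_5(z)&=-4z+2z^2-f(z)+r(z).
\end{aligned}$$

For $j=3,4,5$ let $u_j(\gamma)=g_j(1/\gamma-1)$, so that user $j$ has utility $g_j(I_j)$ at full power.

*The utilities are admissible.* The first and second derivatives of the five displayed functions at zero are

$$(24,-40),\quad(16,-18),\quad(-12,12),\quad(-4,6),\quad(-4,4).$$

For $j=3,4,5$ we have $K_j=2+g_j''/(\gamma g_j')$, which at $\gamma=1$ equals $1$, $1/2$ and $1$, respectively. So for some $\epsilon>0$ independent of $\delta$, the required inequalities hold on $[0,\epsilon]$ for users 1 and 2, and on $[1-\epsilon,1]$ for the others.

Extend each $u_j$ as a $C^2$ function, holding $K_j(\gamma)$ constant to the right of its interval and $K_j(\gamma)/\gamma$ constant to the left. This preserves the inequalities. For small $\delta$ and large $m$, the SINRs lie in the original intervals whenever $p_3=p_4=p_5=1$.

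*The total utility.* Put $\xi=\log x$ and $\eta=\log(1+y)-\delta\in[-\delta,\delta]$. When the five utilities are added, all logarithmic and polynomial terms cancel, leaving

$$U=f(xe^{-\eta})-f(x)+r(x).$$

Differentiating and then expanding in $\eta$ gives, uniformly in $x>0$,

$$x^{-2}\,\partial_xU=\delta/2-\sin^2\xi+\eta(\cos\xi+13\sin\xi)+O(\delta^2),\tag{5}$$

$$x^{-3}\,\partial_\eta U=-\cos\xi+4\sin\xi+O(\delta).\tag{6}$$

*The power $x$ tends to zero.* We show that no KKT point has $x>0$. At $x=P_1$ we have $\sin^2\xi=1$, so (5) is negative and the KKT conditions fail.

At a KKT point with $0<x<P_1$, expression (5) vanishes. Hence $\sin\xi=O(\sqrt\delta)$ and $\cos\xi=s+O(\delta)$ for some $s\in\{-1,1\}$. By (6), $\partial_\eta U$ is nonzero with sign $-s$, which forces $\eta=-s\delta$. But then (5) is at most $-\delta/2+O(\delta^{3/2})<0$, a contradiction. Proposition 1 now gives $x^t\to0$ with probability one.

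*The power $y$ oscillates.* Let $x_n=e^{-n\pi}$. For every large $n$ there is a first time $t_n$ with $x^{t_n}\ge x_n>x^{t_n+1}$. The concave function $D_1(\cdot,\mathbf p^{t_n})$ has its maximizer below $x_n$, so its slope at $x_n$ is at most zero.

By the proof of Lemma 1, the prices of users 2–5 at $(x_n,y^{t_n})$ are at least those at $(x^{t_n},y^{t_n})$. So $\partial_xU(x_n,y^{t_n})$ is at most that slope, and hence at most zero. Evaluating (5) at $\xi=-n\pi$ yields

$$(-1)^n\eta^{t_n}\le-\delta/2+O(\delta^2)\le-\delta/4.$$

The times $t_n$ are non-decreasing, and this inequality makes consecutive ones distinct. Thus $\eta^t\le-\delta/4$ and $\eta^t\ge\delta/4$ each occur infinitely often, and $y^t$ does not converge. ∎

## Appendix B

We use the Łojasiewicz gradient inequality (see [8]): if $F$ is real-analytic near $\bar\theta$, then there are $C>0$ and $\beta\in[1/2,1)$ such that $|F(\theta)-F(\bar\theta)|^\beta\le C|\nabla F(\theta)|$ near $\bar\theta$.

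*Proof of Proposition 4:* Remove the constraints by the familiar substitution $p_i=P_i\sin^2\theta_i$. Then $F(\theta)=U(\mathbf p)$ is analytic on $\mathbb R^K$. The function $\vartheta\mapsto D_i(P_i\sin^2\vartheta,\mathbf p)$ has value zero and slope $\partial_iF(\theta)$ at $\vartheta=\theta_i$. Its second derivative is bounded in absolute value by some $L>0$, uniformly in $\mathbf p$. Evaluating it at $\theta_i+\partial_iF/L$ gives

$$G(\mathbf p)\ge(\partial_iF(\theta))^2/(2L).$$

Fix $\bar\theta$ and let $v=F(\bar\theta)$. Since $G$ is bounded and $\beta\ge1/2$, the gradient inequality gives a constant $C'$ such that, near $\bar\theta$,

$$(|U-v|+G)^\beta\le|U-v|^\beta+G^\beta\le C'\sqrt G.$$

If $G>0$, it follows that $C'|s-v|^{-\beta}\ge G^{-1/2}$ for all $s\in[U,U+G]$. Cover $[0,\pi/2]^K$ by finitely many such neighborhoods, and let $w(s)$ be the sum of the corresponding functions $C'|s-v|^{-\beta}$. Then $w$ is nonnegative and locally integrable, and

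$$\int_{U(\mathbf p)}^{U(\mathbf p)+G(\mathbf p)}w(s)\,ds\ge\sqrt{G(\mathbf p)}\qquad\text{for every feasible }\mathbf p.$$

The argument for (4), applied to $\int_{U(\mathbf p^0)}^{U(\mathbf p^t)}w$ in place of $U(\mathbf p^t)$, now gives

$$\alpha\,\mathbb E\sum_{t\ge0}\sqrt{G(\mathbf p^t)}\le\int_{U(\mathbf p^0)}^{U^*}w(s)\,ds<\infty.$$

Finally, $u_i''<0$ and compactness give $\partial_q^2D_i\le-\mu$ for some $\mu>0$. Hence $\frac\mu2|\mathbf p^{t+1}-\mathbf p^t|^2\le G(\mathbf p^t)$. With probability one the path therefore has finite length and converges. Its limit is a KKT point by Proposition 1. ∎

## References

[1] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *Proc. IEEE ISIT*, 2009.

[2] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, pp. 1074–1084, 2006.

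[3] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM J. Optim.*, vol. 23, no. 2, 2013; arXiv:1209.2385.

[4] M. Razaviyayn, *Successive Convex Approximation: Analysis and Applications*, Ph.D. dissertation, University of Minnesota, 2014.

[5] Y. Yang, M. Pesavento, Z.-Q. Luo, and B. Ottersten, "Inexact block coordinate descent algorithms for nonsmooth nonconvex optimization," arXiv:1905.04211, 2019.

[6] H. Maskan, P. Halvachi, S. Sra, and A. Yurtsever, "Randomized block coordinate DC programming," arXiv:2411.11664, 2024.

[7] W. Yang, "Randomized block and parallel proximal linearization without mandatory sweeps," arXiv:2612.27491, 2026.

[8] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

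[9] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999, 2020.

[10] Z. Yang, L. Jiang, T. Liu, and M.-C. Yue, "An error bound-based convergence analysis framework for a class of randomized algorithms," arXiv:2603.17438, 2026.
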